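\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]

\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rbb}{\mathbb{R}}
\newcommand{\cM}{\mathcal M}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Canonical Gradient for Transported Distribution Functions with Surrogate-Assisted Missing Outcomes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{Wang2026} derives the canonical gradient of a counterfactual distribution function in a target population where only covariates are observed, using a source study that records a surrogate for every unit and the primary outcome for some. We give a short proof of this theorem under the same assumptions, including its causal interpretation and the invariance of the bound when treatment or validation probabilities are known. The proof holds the weights at the true law and lets only the regressions move. A three-term telescoping sum then writes the increment of the functional, without remainder, as the integral of a bounded function against the increment of the law. The same identity, tested against a sign, shows that this function is continuous at the true law. Differentiability along every regular submodel follows by dominated convergence, and one linear submodel is least favorable in all the models concerned. No score is decomposed, no nuisance function is differentiated, and no tangent space is computed.
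\end{abstract}

\section{Introduction}

A study may measure an early response in all its participants, follow only some of them to the outcome of real interest, and then be used to predict what treatment would do in another population. How precise can that prediction be? \citet{Wang2026} answers this question for observations
\[
O=(R,X,R(A,S,M,MY)).
\]
Every unit has covariates $X$. A source unit ($R=1$) also has a treatment $A$, a surrogate $S$, and, if $M=1$, a recorded outcome $Y$. The estimand is the distribution function of the potential outcome $Y^a$ among target units,
\[
\psi_a(y)=P(Y^a\le y\mid R=0).
\]
The central result of that paper, its Theorem 4.1, gives the canonical gradient $\phi$ of the observed-data functional $\Psi$ that identifies $\psi_a(y)$. It also shows that knowing the treatment or validation probabilities does not lower the efficiency bound. The estimators and efficiency statements of that paper are built on this gradient.

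Our contribution is a simpler proof of the theorem, in three steps. First, let $\phi_Q$ be the function obtained from $\phi$ by computing its regressions under another law $Q$ while keeping the weights of the true law $P$. A telescoping sum gives
\[
\Psi(Q)-\Psi(P)=\int\phi_Q\,d(Q-P).
\]
Second, the same sum shows that $\phi_Q\to\phi$ in $L_1(P)$ as $Q\to P$ in total variation. Dividing the display by the parameter of a submodel then proves that $\phi$ is a gradient. Third, the submodel $(1+t\phi)\,dP$ has score $\phi$ and leaves the treatment and validation probabilities unchanged. So $\phi$ is canonical whether or not they are known.

Section \ref{sec:related} compares this argument with earlier ones. Section \ref{sec:setup} gives the definitions, Section \ref{sec:theory} states the results, and Section \ref{sec:discussion} describes their scope. The Appendix contains complete proofs, which use only conditional expectation, the Cauchy--Schwarz inequality, and dominated convergence.

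\section{Related Literature}\label{sec:related}

\paragraph{Score decompositions.}
The proof of \citet{Wang2026} follows the classical method of \citet{Hahn1998} and \citet{Tsiatis2006}. It splits the score into seven orthogonal components, differentiates the nested regression with respect to three of them, finds a representer for each derivative, and checks that the other four contribute nothing. The existence of the conditional scores and the differentiation under the integrals are taken as given. \citet{Hirata2026} argue similarly for a single-population distribution function, and the corresponding bound for means is due to \citet{KallusMao2025}. Our proof treats the score as one function and differentiates no conditional law, so these steps and their justification are not needed.

\paragraph{Calculus rules and data fusion.}
Point-mass perturbations produce formulas of this kind quickly \citep{Hines2022,Kennedy2022,Balkus2026}. For data that are not discrete, verifying the formula along general submodels is a separate task. The chain rule of \citet{Luedtke2024} accomplishes that task once conditional expectation has been proved differentiable as a Hilbert-valued map. The data-fusion theory of \citet{LiLuedtke2023} converts a gradient for a single population into a gradient for fused samples, taking the former as an input. We use no such preliminary theorem.

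\paragraph{Expansions and orthogonal estimating functions.}
Two approaches are closest to ours. One derives a von Mises expansion and shows that its remainder, a product of weight errors and regression errors, has derivative zero along a submodel \citep{KennedyBalakrishnanWasserman2023,Kennedy2022}. The other differentiates an unbiased estimating equation and uses Neyman orthogonality \citep[Theorem 1]{Chen2026}. It requires differentiable nuisance paths for a dense set of scores, and reaches the remaining submodels through a Hellinger--Lipschitz bound, following \citet{LuedtkeChung2024}. With the weights held fixed there is no product remainder, the weights of the perturbed law never appear, and all regular submodels are handled together.

\paragraph{Double robustness and exact identities.}
Several ingredients are known. The displayed identity for $\Psi(Q)-\Psi(P)$ restates the unbiasedness of augmented inverse-probability weighting with correct weights \citep{RobinsRotnitzkyZhao1994,BangRobins2005}, which in this model is a case of Proposition 4.2 of \citet{Wang2026}. Similar telescoping gives the value-difference identities of reinforcement learning \citep{KakadeLangford2002}, and \citet{vdLaan1995} uses a remainder-free identity for linear parameters in convex models. Obtaining a derivative from a continuous secant slope is Carath\'eodory's idea \citep{Kuhn1991}. Linear submodels are standard \citep[Section 25.3]{vdVaart1998}. What we add is the observation that the telescoping identity, with a test function inserted, supplies both the slope and its continuity, and so is the only estimate the theorem needs.

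\section{Notation, Observed Data, and Estimands}\label{sec:setup}

The true law is $P$, with expectation $E$, and $Q$ denotes any other observed-data law. We write $Qf=\int f\,dQ$ and $\norm{Q-P}=\sup_{|f|\le1}|(Q-P)f|$. All functions are measurable. Let $\pi_r=P(R=r)$, and let $P_{X,r}$ be the law of $X$ given $R=r$.

\begin{definition}[Observed data and estimand]\label{def:data}
In $O=(R,X,R(A,S,M,MY))$, the variables $R,A,M$ are binary and $Y$ is real. Unobserved coordinates take a fixed placeholder value. An observed-data law consists of a law for $(R,X)$ and, on $\{R=1\}$, successive conditional laws for $A$, $S$, $M$ and, when $M=1$, $Y$. The nonparametric model leaves these factors unrestricted. The potential values of $(S,Y)$ under treatment $a$ are $(S^a,Y^a)$, and $\psi_a(y)=P(Y^a\le y\mid R=0)$.
\end{definition}

From now on $a\in\{0,1\}$ and $y\in\Rbb$ are fixed and usually suppressed, and $Z=\ind(Y\le y)$.

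\begin{definition}[Nuisance functions and the observed-data functional]\label{def:nuisance}
For any observed-data law $Q$, set
\begin{align*}
m_Q(X,S)&=E_Q(Z\mid R=1,A=a,M=1,X,S),\\
g_Q(X)&=E_Q\{m_Q(X,S)\mid R=1,A=a,X\},\\
\Psi(Q)&=E_Q\{g_Q(X)\mid R=0\},
\end{align*}
using any versions that are defined everywhere and take values in $[0,1]$. For the true law and $b\in\{0,1\}$, set
\[
e_b(X)=P(A=b\mid R=1,X),\qquad \rho_b(X,S)=P(M=1\mid R=1,A=b,X,S),
\]
and $\omega=dP_{X,0}/dP_{X,1}$ when this density exists.
\end{definition}

We use the usual efficiency terminology \citep[Section 25.3]{vdVaart1998}.

\begin{definition}[Canonical gradient]\label{def:gradient}
A regular submodel of a model $\cM$ is a path $P_t\in\cM$ with $P_0=P$ whose densities with respect to some measure $\nu$ satisfy
\begin{equation}\label{eq:qmd}
\frac{\sqrt{p_t}-\sqrt p}{t}\longrightarrow\frac12\ell\sqrt p\quad\text{in }L_2(\nu)\text{ as }t\to0.
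\end{equation}
The function $\ell\in L_2(P)$ is its score, and the tangent space is the closed linear span of all scores. A mean-zero $\phi\in L_2(P)$ is a gradient of $\Psi$ if $\{\Psi(P_t)-\Psi(P)\}/t\to P(\phi\ell)$ along every regular submodel. A gradient in the tangent space, necessarily unique, is the canonical gradient, or efficient influence function. The efficiency bound is the supremum of $\{P(\phi\ell)\}^2$ over the unit ball of the tangent space. For an identified causal parameter, these terms refer to the induced observed-data model.
\end{definition}

\section{Theory: Identification and Efficiency}\label{sec:theory}

We first pass from $\psi_a(y)$ to $\Psi$. We then state the telescoping identity and the theorem.

\subsection{Identification Assumptions}

The following are Assumptions 4.1--4.4 of \citet{Wang2026}. Each is imposed for both $b\in\{0,1\}$.

\begin{assumption}[Consistency and exchangeability]\label{ass:causal}
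$(S,Y)=(S^A,Y^A)$ on $\{R=1\}$, and $(S^b,Y^b)\perp A\mid X,R=1$.
\end{assumption}

\begin{assumption}[Missingness at random]\label{ass:mar}
$Y\perp M\mid X,S,A=b,R=1$.
\end{assumption}

\begin{assumption}[Transportability]\label{ass:transport}
The conditional law of $(S^b,Y^b)$ given $X$ is the same for $R=0$ as for $R=1$.
\end{assumption}

\begin{assumption}[Positivity]\label{ass:positivity}
$P_{X,0}\ll P_{X,1}$, and for some $\epsilon>0$ we have $\pi_0,\pi_1,e_b,\rho_b\ge\epsilon$ and $\omega\le1/\epsilon$. The bounds on $e_b$ and $\omega$ hold almost surely given $R=1$, and the bound on $\rho_b$ holds almost surely given $R=1,A=b$.
\end{assumption}

The constant $\epsilon$ may depend on the law. We choose versions of $e_b$, $\rho_b$ and $\omega\ge0$ that obey the bounds everywhere. At a law satisfying positivity, the value of $\Psi$ does not depend on the versions chosen in Definition \ref{def:nuisance}.

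\begin{proposition}[Identification]\label{prop:identification}
Assumptions \ref{ass:causal}--\ref{ass:positivity} imply $\psi_a(y)=\Psi(P)$. Moreover, every observed-data law satisfying Assumption \ref{ass:positivity} is induced by a potential-outcome law satisfying Assumptions \ref{ass:causal}--\ref{ass:transport}.
\end{proposition}

The second assertion says that the causal assumptions place no further restriction on the observed data. The efficiency problems for $\psi_a(y)$ and $\Psi$ are therefore the same.

\subsection{The Efficient Influence Function and a Secant Identity}

\begin{definition}[Weights and candidate gradient]\label{def:eif}
For $P$ satisfying Assumption \ref{ass:positivity}, let
\[
W_0=\frac{\ind(R=0)}{\pi_0},\qquad
W_1=\frac{\ind(R=1,A=a)\,\omega(X)}{\pi_1e_a(X)},\qquad
W_2=\frac{W_1M}{\rho_a(X,S)}.
\]
For any $Q$, list the regressions as $(\mu_0^Q,\mu_1^Q,\mu_2^Q,\mu_3^Q)=(\Psi(Q),g_Q,m_Q,Z)$, and put
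\[
T_j^Q=\sum_{k=j}^{2}W_k(\mu_{k+1}^Q-\mu_k^Q)\quad(j=0,1,2),\qquad \phi_Q=T_0^Q.
\]
The candidate gradient is
\begin{equation}\label{eq:eif}
\phi=\phi_P=W_0\{g_P-\Psi(P)\}+W_1(m_P-g_P)+W_2(Z-m_P).
\end{equation}
\end{definition}

The function \eqref{eq:eif} is the function $\phi_a^y$ of \citet{Wang2026}. The weights in $T_j^Q$ always belong to $P$, so
\[
|T_j^Q|\le C:=3\epsilon^{-4}
\]
everywhere, whatever the law $Q$. Let $H_0$ be a constant, $H_1=X$, and $H_2=(X,S)$. Then $\mu_j^Q$ is a function of $H_j$.

\begin{lemma}[Secant identity]\label{lem:secant}
Let $P$ satisfy Assumption \ref{ass:positivity}. For every observed-data law $Q$, every $j\in\{0,1,2\}$, and every bounded function $h$ of $H_j$, we have $Q(hT_j^Q)=0$ and
\begin{equation}\label{eq:secant}
P\{hW_j(\mu_j^Q-\mu_j^P)\}=(Q-P)(hT_j^Q).
\end{equation}
\end{lemma}

The lemma is used twice. With $j=0$ and $h=1$, it says that $\phi_Q$ is an exact slope of $\Psi$ between $P$ and $Q$. With $h$ the sign of $\mu_j^Q-\mu_j^P$, it bounds the change in each regression by $C\norm{Q-P}$, so the slope tends to $\phi$.

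To treat all the models together, let $\cM_P$ be the set of laws that have the same null sets as $P$, satisfy Assumption \ref{ass:positivity}, and share the functions $e_0,e_1,\rho_0,\rho_1$ of $P$.

\begin{theorem}[Canonical gradient; Theorem 4.1 of \citealp{Wang2026}]\label{thm:eif}
Let $P$ satisfy Assumption \ref{ass:positivity}. In every model $\cM\supseteq\cM_P$, the function $\phi$ in \eqref{eq:eif} is the canonical gradient of $\Psi$ at $P$, and the efficiency bound is
\[
V_a(y)=E(\phi^2).
\]
This covers the nonparametric model and the submodels in which $e_a$, $\rho_a$, or both are known. Under Assumptions \ref{ass:causal}--\ref{ass:positivity}, $\Psi(P)=\psi_a(y)$, and in each of these cases $\phi$ and $V_a(y)$ are the efficient influence function and efficiency bound for $\psi_a(y)$.
\end{theorem}

The invariance under known $e_a$ or $\rho_a$ has a direct explanation. The submodel $(1+t\phi)\,dP$ attains the bound, and all its members have the same treatment and validation probabilities. Knowing those probabilities cannot help to tell them apart.

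\section{Discussion and Scope}\label{sec:discussion}

The proof asks nothing of a submodel beyond \eqref{eq:qmd}. Its score may be unbounded, and its members other than $P$ need not satisfy positivity or be absolutely continuous with respect to $P$. This comes from freezing the weights: regressions of an indicator stay in $[0,1]$ under any change of law, whereas inverse probabilities need not stay bounded.

The argument does use the boundedness of $Z$ and of the true weights, both of which belong to the original theorem. The extension to means of unbounded outcomes and the results on estimation, quantiles and efficiency gains are separate statements in \citet{Wang2026}, and we do not reprove them.

\appendix

\section{Proofs for Identification and the Efficient Influence Function}

\begin{proof}[Proof of Proposition \ref{prop:identification}]
By Assumption \ref{ass:mar}, the condition $M=1$ can be dropped from the definition of $m_P$. The tower property, Assumption \ref{ass:causal}, and Assumption \ref{ass:transport} then give, in turn,
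\[
g_P(X)=P(Y\le y\mid R=1,A=a,X)=P(Y^a\le y\mid R=1,X)=P(Y^a\le y\mid R=0,X).
\]
By positivity these equalities hold $P_{X,0}$-almost surely. Integrating gives $\Psi(P)=\psi_a(y)$.

For the second assertion, draw $(R,X)$ from the given law $Q$. Conditionally on $(R,X)$, draw $A$, $(S^0,Y^0)$ and $(S^1,Y^1)$ independently, using the source factors of $Q$ whatever the value of $R$. That is, $A$ follows the treatment factor, $S^b$ follows the surrogate factor at $A=b$, and $Y^b$ follows the outcome factor at $(A,S,M)=(b,S^b,1)$. Set $(S,Y)=(S^A,Y^A)$. Given all these variables, let $M=1$ with probability $Q(M=1\mid R=1,X,A,S)$. Assumptions \ref{ass:causal}--\ref{ass:transport} hold by construction, and the observed data have the same factors as $Q$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:secant}]
For $k\ge j$, Definition \ref{def:nuisance} makes $\mu_k^Q$ the $Q$-regression of $\mu_{k+1}^Q$ on $H_k$ within an event, and $hW_k$ is the indicator of that event times a bounded function of $H_k$. Hence $Q(hT_j^Q)=0$.

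By the definitions of $\omega$, $e_a$ and $\rho_a$, for bounded $f$,
\begin{equation}\label{eq:balance}
P\{W_0f(X)\}=P\{W_1f(X)\},\qquad P\{W_1f(X,S)\}=P\{W_2f(X,S)\}.
\end{equation}
Taking $f=h\mu_{k+1}^Q$ for $j\le k\le1$ makes the sum telescope under $P$:
\[
P(hT_j^Q)=P(hW_2Z)-P(hW_j\mu_j^Q).
\]
The left side vanishes when $Q=P$, so $P(hW_2Z)=P(hW_j\mu_j^P)$. Substituting this and subtracting the display from $Q(hT_j^Q)=0$ gives \eqref{eq:secant}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eif}]
\emph{The slope is continuous.} Let $\delta_j=\mu_j^Q-\mu_j^P$. Taking $h=\operatorname{sign}(\delta_j)$ in \eqref{eq:secant} gives $P(W_j|\delta_j|)\le C\norm{Q-P}$ for $j=0,1,2$. By \eqref{eq:balance}, the same bound holds for $P(W_0|\delta_1|)$ and $P(W_1|\delta_2|)$. Since $\phi_Q-\phi=\sum_{k=0}^2W_k(\delta_{k+1}-\delta_k)$ and $\delta_3=0$,
\begin{equation}\label{eq:continuity}
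P|\phi_Q-\phi|\le5C\norm{Q-P}.
\end{equation}

\emph{The function $\phi$ is a gradient.} It is bounded, and $P\phi=0$ by Lemma \ref{lem:secant}. Take any regular submodel. Multiplying \eqref{eq:qmd} by $\sqrt{p_t}+\sqrt p$, which tends to $2\sqrt p$ in $L_2(\nu)$, shows by Cauchy--Schwarz that $(p_t-p)/t\to\ell p$ in $L_1(\nu)$. In particular $\norm{P_t-P}\to0$, so $\phi_{P_t}\to\phi$ in $P$-probability by \eqref{eq:continuity}. Now apply \eqref{eq:secant} with $j=0$ and $h=1$. Since $PW_0=1$ and $|\phi_{P_t}|\le C$,
\[
\frac{\Psi(P_t)-\Psi(P)}{t}
=\int\phi_{P_t}\,\frac{p_t-p}{t}\,d\nu
=P(\phi_{P_t}\ell)+o(1)\longrightarrow P(\phi\ell),
\]
by dominated convergence with envelope $C|\ell|$.

\emph{The gradient is canonical.} For $|t|<1/(2C)$, let $dP_t=(1+t\phi)\,dP$. These are probability laws with the same null sets as $P$. They satisfy \eqref{eq:qmd} with score $\phi$, because $\sqrt{1+t\phi}=1+t\phi/2+O(t^2)$ uniformly. We check that they lie in $\cM_P$. The $P_t$-law of any statistic $U$ has density $1+tE(\phi\mid U)$ with respect to its $P$-law, and on $\{R=1\}$,
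\[
E(\phi\mid R,X,A,S,M)=W_1(m_P-g_P),\qquad E(\phi\mid R,X,A)=0.
\]
The first expression does not involve $M$, so $\rho_0,\rho_1$ are unchanged. The second is zero, so $\pi_1$, $\pi_0$, $P_{X,1}$ and $e_0,e_1$ are unchanged. As $P_t\le2P$, the ratio $\omega$ at most doubles, and positivity holds with $\epsilon/2$.

Thus $P_t\in\cM_P\subseteq\cM$, and the gradient $\phi$ is itself a score. It is therefore canonical, and Cauchy--Schwarz, with equality in the direction $\phi$, gives the bound $E(\phi^2)$. Finally, by Proposition \ref{prop:identification}, the causal model induces all observed-data laws that satisfy positivity and have the prescribed $e_a$ or $\rho_a$, if any. This set contains $\cM_P$, and $\psi_a(y)=\Psi$ throughout it, which proves the last assertion.
\end{proof}

\end{document}
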